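# Non-Leaking Augmentations over Non-Abelian Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

An augmentation is non-leaking if distinct image distributions remain distinct after it is applied. Karras et al. established this property for random transformations from an abelian group whose law has a nowhere vanishing Fourier transform. We give a necessary and sufficient condition that needs no commutativity: a law is non-leaking for every action exactly when it annihilates no nonzero bounded continuous function. The criterion holds for all laws on groups with small invariant neighborhoods, including all abelian, compact, and countable groups. It also holds on every unimodular group for transformations that have a density and are sometimes skipped. In the countable and skipped cases, the absence of leaks forces the law to have a convolution inverse, whose norm is the exact total variation condition number. The Fourier test itself does not generalize: we give a shear augmentation that passes it for every augmentation probability $p<1$, yet leaks precisely when $p\ge 4/5$.

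## 1 Introduction

Generative models are often trained by comparing augmented real images with augmented generated ones [1, 13, 18]. Training then matches only the augmented distributions. If two distributions agree after augmentation, the generator may learn the wrong one, and the augmentation is said to *leak*.

Building on Bora et al. [1], Karras et al. [13, Appendix C] analyze transformations drawn at random from a group. Their main result covers finitely generated abelian groups and their continuous analogues, and excludes leaks when the Fourier transform of the sampling law has no zeros. They leave out non-abelian groups, question whether invertibility is necessary, and quantify conditioning only for finite state spaces.

The natural extension replaces characters by unitary representations. This works on compact groups, where it underlies deconvolution [14]. It also works on discrete groups whose algebra $\ell^1(G)$ is Hermitian [10, Theorem 2.10]. However, Omland [17] recently showed that a finitely generated group is Hermitian only if it is virtually nilpotent. Two shears, or a zoom and a shift, can already generate a group outside this class.

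In this paper we test the law against bounded functions instead. Passing this test excludes leaks by a standard duality argument. Our contribution is the converse, which turns a bounded solution of a convolution equation into two probability distributions that the augmentation cannot distinguish. We then compute the exact condition number, work out examples, and show that the hypotheses cannot simply be removed.

## 2 Leaks in group augmentations

**Notation.** All groups are locally compact and second countable, with identity $e$ and left Haar measure $dg$. We write $|U|$ for the Haar measure of $U$. The finite signed measures on $G$ form the convolution algebra $M(G)\supseteq L^1(G)$, with total variation norm $\|\cdot\|$. Powers and inverses are taken in this algebra. A *law* is a probability measure on $G$, and it is *symmetric* if it is invariant under $g\mapsto g^{-1}$.

A *$G$-space* is a standard Borel space with a Borel action of $G$. An element $\alpha\in M(G)$ acts on finite signed measures $\nu$ on such a space, and on functions $u$ on $G$, by

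$$(\alpha*\nu)(A)=\int\nu(g^{-1}A)\,d\alpha(g),\qquad (\alpha*u)(h)=\int u(g^{-1}h)\,d\alpha(g).$$

We abbreviate $\delta_g*\nu$ to $g\nu$. The operator $u\mapsto\alpha*u$ on $L^2(G)$ is $L_\alpha$, and $\alpha\mapsto L_\alpha$ is an injective homomorphism. Scalars are real, except that we complexify for operator algebras and explicit examples.

### 2.1 Null functions

A law $\mu$ *leaks on $X$* if $\mu*\mathbf x=\mu*\mathbf y$ for two distinct probability measures on $X$. Equivalently, $\mu*\nu=0$ for some signed measure $\nu\ne0$. Indeed, such a $\nu$ has total mass zero, so we can normalize its positive and negative parts.

We call $\mu$ *non-leaking* if it leaks on no $G$-space. This is the form of the guarantee in [13], which depends only on the law and not on how the group acts.

The *condition number* $\kappa(\mu)\in[1,\infty]$ is the least constant such that

$$\|\nu\|\le\kappa(\mu)\,\|\mu*\nu\|$$

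for all signed measures on all $G$-spaces, or $\infty$ if there is none. Restricting to differences of probability measures gives the same constant, since we can place $\nu$ and $-\nu$ on two copies of the space.

A *null function* of $\mu$ is a bounded continuous $F\ne0$ on $G$ with $\mu*F=0$. Statisticians call the absence of such functions bounded completeness [9].

**Lemma 1. A law without null functions is non-leaking.**

*Proof.* By Varadarajan's theorem [19], every $G$-space is isomorphic to an invariant Borel subset of a compact metrizable space with a continuous action. We may therefore work on such a space $X$. Suppose $\mu*\nu=0$. For $\phi\in C(X)$, the function $F(g)=\int\phi(g^{-1}x)\,d\nu(x)$ is bounded and continuous, and

$$(\mu*F)(h)=\int\phi(h^{-1}x)\,d(\mu*\nu)(x)=0.$$

Thus $\int\phi\,d\nu=F(e)=0$ for every $\phi$, and $\nu=0$. ∎

### 2.2 The criterion

A group has *small invariant neighborhoods* (SIN) if $e$ has a neighborhood base of conjugation-invariant sets. Abelian, compact, and countable groups are SIN, as are their finite products.

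A law has *skip type* if $\mu=c\,\delta_e+k$ with $c>0$ and $k\in L^1(G)$. This includes any transformation that has a density and is executed with probability $p<1$. We allow $k$ to be signed, so every law on a countable group has skip type.

We consider two settings:

- **(A)** $G$ is SIN and $\mu$ is any law.
- **(B)** $\mu$ has skip type, and either $G$ is unimodular or $\mu$ is symmetric.

Setting (B) covers rigid motions and area-preserving affine maps, as well as the full affine group when the law is symmetric.

One action will detect all leaks. For countable $G$, let $B_G=\{-1,1\}^G$ be the space of binary images on $G$. Otherwise, let $B_G$ be the unit ball of $L^\infty(G)$ with the weak* topology. In both cases $B_G$ is compact and metrizable, and the shift $(hb)(g)=b(h^{-1}g)$ is a continuous action.

**Theorem 1. In settings (A) and (B), the following are equivalent:**

1. **$\mu$ is non-leaking.**
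2. **$\mu$ does not leak on $B_G$.**
3. **$\mu$ has no null function.**

**Theorem 2. In settings (A) and (B), $\kappa(\mu)=\|\mu^{-1}\|$ if $\mu$ is invertible in $M(G)$, and $\kappa(\mu)=\infty$ otherwise. If $\mu$ also has skip type, then it is non-leaking if and only if it is invertible.**

In particular, a law on any countable group either has an inverse in $\ell^1(G)$ or leaks on binary images. For these groups, the equivalence of invertibility with condition 3 is due to Deninger and Schmidt [5] and Choi [3]. The new statement is that injectivity on *finite measures* already implies both.

## 3 From null functions to leaks

Lemma 1 gives $3\Rightarrow1$, and $1\Rightarrow2$ is immediate. For $2\Rightarrow3$, we first turn the absence of leaks into an inequality valid for all actions. Applying it to Poisson noise shows that square-integrable solutions of convolution equations are integrable. A trace argument supplies these solutions. We treat laws of skip type first and general laws afterwards.

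### 3.1 Approximate leaks produce exact leaks

**Lemma 2. Suppose $\mu$ does not leak on $B_G$. For every $k\in L^1(G)$ and $\varepsilon>0$ there is a finite $C$ such that, on every $G$-space,**

$$\|k*\nu\|\le\varepsilon\|\nu\|+C\|\mu*\nu\|.\tag{1}$$

*Proof.* Otherwise there are measures $\nu_n$ on $G$-spaces $X_n$ with

$$\|\nu_n\|=1,\qquad \|k*\nu_n\|>\varepsilon+n\|\mu*\nu_n\|.$$

The left side of the inequality is at most $\|k\|$, so $\|\mu*\nu_n\|\to0$. Choose Borel maps $\phi_n:X_n\to\{-1,1\}$ with $\int\phi_n\,d(k*\nu_n)\ge\varepsilon$, and define

$$\Phi_n:X_n\to B_G,\qquad \Phi_n(x)(g)=\phi_n(g^{-1}x).$$

These maps are equivariant, and they are Borel by Fubini's theorem. The pushforward $\lambda_n$ of $\nu_n$ therefore satisfies $\|\lambda_n\|\le1$ and $\|\mu*\lambda_n\|\to0$.

The function $\ell(b)=\int k(g)b(g^{-1})\,dg$ is continuous on $B_G$, and

$$\int\ell\,d\lambda_n=\iint k(g)\phi_n(gx)\,dg\,d\nu_n(x)\ge\varepsilon.$$

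Hence a subsequence of $\lambda_n$ converges weak* to some $\lambda\ne0$. The map $\psi\mapsto\int\psi(g\,\cdot)\,d\mu(g)$ preserves $C(B_G)$, so $\mu*\lambda=0$. This is a leak. ∎

### 3.2 Poisson noise

Poisson integrals are a classical way to embed spaces such as $L^1+L^2$ into $L^1$ [2, 12]. We use the fact that this embedding commutes with translations. Sparse noise recovers the $L^1$ norm, and dense noise recovers the $L^2$ norm.

**Lemma 3. Let $\alpha\in M(G)$ and $0<C<\infty$, and suppose $\|\alpha*\nu\|\le C\|\mu*\nu\|$ for all measures on all $G$-spaces. Then every $u\in L^2(G)$ satisfies**

$$\|\alpha*u\|_2\le C\|\mu*u\|_2,\qquad \|\alpha*u\|_1\le C\|\mu*u\|_1.\tag{2}$$

The $L^1$ norms may be infinite. The second inequality does not assume that $u$ is integrable, so it can be used to prove integrability.

*Proof.* Fix $t>0$. Let $N^+$ and $N^-$ be independent Poisson processes on $G$, each of intensity $(t/2)\,dg$. Their joint distribution $P_t$ is an invariant probability measure on the $G$-space of pairs of locally finite counting measures.

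For $u\in L^1\cap L^2$, put $Ju=\int u\,dN^+-\int u\,dN^-$. Since $\mathbb E(Ju)^2=t\|u\|_2^2$, the map $J$ extends continuously to $L^2(G)$. Define the finite signed measure

$$\nu_u=(Ju)\,P_t.$$

The map $u\mapsto\nu_u$ is linear and bounded from $L^2(G)$ to total variation. It is equivariant because $P_t$ is invariant and $J(\delta_g*u)(\omega)=Ju(g^{-1}\omega)$. Bounded linear maps commute with Bochner integrals, so $\beta*\nu_u=\nu_{\beta*u}$ for every $\beta\in M(G)$. The hypothesis gives

$$\|\nu_{\alpha*u}\|\le C\|\nu_{\mu*u}\|.\tag{3}$$

To evaluate these norms, let $\psi_u(s)=\int(1-\cos(su(g)))\,dg$. The Poisson exponential formula gives $\mathbb E\,e^{isJu}=e^{-t\psi_u(s)}$, first on $L^1\cap L^2$ and then on $L^2$ by continuity. Combining this with $|x|=\frac2\pi\int_0^\infty(1-\cos sx)s^{-2}\,ds$, we obtain

$$\|\nu_u\|=\mathbb E|Ju|=\frac2\pi\int_0^\infty\frac{1-e^{-t\psi_u(s)}}{s^2}\,ds.$$

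As $t\downarrow0$, the ratio $(1-e^{-t\psi_u})/t$ increases to $\psi_u$. Monotone convergence and Tonelli's theorem give $\|\nu_u\|/t\to\|u\|_1$, whether or not this is finite.

As $t\to\infty$, the quantity $t\psi_u(s/\sqrt t)$ converges to $s^2\|u\|_2^2/2$ and is bounded by it. Rescaling $s$ and using dominated convergence gives $\|\nu_u\|/\sqrt t\to\sqrt{2/\pi}\,\|u\|_2$.

Taking these two limits in (3) proves (2). ∎

### 3.3 Solving the equation in $L^2$

We need two known extensions of Kaplansky's direct finiteness theorem for discrete group algebras.

**Lemma 4. In setting (A), if $L_\mu$ is injective, then it has dense range. In either setting, if $L_\mu$ is bounded below, then it is onto.**

*Proof.* Let $G$ be SIN, and hence unimodular. If $L_\mu$ is injective, its polar decomposition gives an isometry $V$ in the von Neumann algebra generated by the left translations. The operator $Q=I-VV^*$ projects onto the orthogonal complement of the range.

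For a compact invariant neighborhood $U$ of $e$, let $\tau_U(T)=\langle T1_U,1_U\rangle$. The function $\tau_U(L_{\delta_g})=|gU\cap U|$ is conjugation invariant, so $\tau_U$ is a trace by separate weak continuity of multiplication. Thus

$$\|Q1_U\|_2^2=\tau_U(V^*V-VV^*)=0.$$

The operator $Q$ commutes with right translations, and the right translates of all the $1_U$ span a dense subspace. Hence $Q=0$ and the range is dense. If $L_\mu$ is bounded below, the range is also closed.

In setting (B), a symmetric $\mu$ gives a self-adjoint $L_\mu$, which is onto when bounded below. For unimodular $G$, Choi [4, Theorem 1.1] proved that every left-invertible element of $\mathbb CI+C_r^*(G)$ is invertible. Here $C_r^*(G)$ is the norm closure of the convolution operators with kernels in $L^1(G)$. Our $L_\mu$ lies in this algebra, and if it is bounded below, it has the left inverse $(L_\mu^*L_\mu)^{-1}L_\mu^*$ there. ∎

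### 3.4 Countable groups and skipped transformations

**Lemma 5. On any group, $\kappa(\mu)<\infty$ implies that $L_\mu$ is bounded below. If $L_\mu$ is also onto, then $\mu$ is invertible and $\|\mu^{-1}\|=\kappa(\mu)$.**

*Proof.* Apply Lemma 3 with $\alpha=\delta_e$. The first inequality in (2) is the lower bound.

Now suppose $L_\mu$ is onto. Let $U_n$ be compact neighborhoods shrinking to $e$, and solve $\mu*u_n=1_{U_n}/|U_n|$ in $L^2(G)$. The second inequality in (2) gives $\|u_n\|_1\le\kappa(\mu)$. A subsequence converges weak* in $M(G)=C_0(G)^*$ to some $\rho$ with $\|\rho\|\le\kappa(\mu)$. Convolution by $\mu$ is weak* continuous, so $\mu*\rho=\delta_e$.

Since $L_\mu$ is bijective, $L_\rho$ is its two-sided inverse, and hence $\rho*\mu=\delta_e$. Finally, $\nu=\rho*\mu*\nu$ shows that $\kappa(\mu)\le\|\rho\|$. ∎

*Proof of Theorem 2, and of Theorem 1 for laws of skip type.* An invertible law has finite condition number and no null function. Lemmas 4 and 5 therefore give the formula for $\kappa(\mu)$.

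Suppose $\mu=c\,\delta_e+k$ does not leak on $B_G$. Using (1) with $\varepsilon=c/2$, we get

$$c\|\nu\|\le\|\mu*\nu\|+\|k*\nu\|\le(1+C)\|\mu*\nu\|+\tfrac c2\|\nu\|.\tag{4}$$

Thus $\kappa(\mu)<\infty$, so $\mu$ is invertible and has no null function. ∎

### 3.5 Groups with small invariant neighborhoods

A general non-leaking law need not be invertible, as the Gaussian on $\mathbb R$ shows. We therefore invert it on one frequency band at a time.

Call a measure *central* if it commutes with all of $M(G)$. Let $\mathcal Y$ be the set of central $y\in L^1\cap L^2$ such that $w*y=y$ for some $w\in L^1(G)$. These functions play the role of band-limited filters. We construct them by Dixmier's functional calculus [6]; see also Liukkonen and Mosak [16].

**Lemma 6. If $G$ is SIN, the $L^1$ closure of $\mathcal Y$ contains probability densities supported in arbitrarily small neighborhoods of $e$.**

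*Proof.* By the theorem of Grosser and Moskowitz [11], $G$ has an open subgroup isomorphic to $\mathbb R^d\times K$ with $K$ compact. Choose a compact symmetric $G$-invariant neighborhood $U$ of $e$ inside this subgroup. Then $|U^n|=O(n^d)$. The density $z=1_U/|U|$ is central, and $L_z$ is a self-adjoint contraction.

Let $T_n$ be the Chebyshev polynomials. The function $T_n(z)*z$ is supported in $U^{n+1}$. Its $L^2$ norm is at most $\|z\|_2$, because $|T_n|\le1$ on $[-1,1]$. By Cauchy–Schwarz, its $L^1$ norm is $O((n+1)^{d/2})$.

Set $r=d+2$. The Chebyshev coefficients of a smooth function $f$ on $[-1,1]$ satisfy $|a_n|\le C_r\|f\|_{C^r}(n+1)^{-r}$. Hence

$$y_f=\sum_{n\ge0}a_n\,T_n(z)*z$$

converges in $L^1\cap L^2$ to a central function, with $\|y_f\|_1\le C_U\|f\|_{C^r}$ and $L_{y_f}=f(L_z)L_z$.

If $f$ vanishes near $0$, choose a smooth $h$ equal to $1/x$ on the support of $f$. Then $y_h*y_f=y_f$, so $y_f\in\mathcal Y$.

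Let $\chi$ be smooth, equal to $0$ near $0$ and to $1$ outside $[-1,1]$. The functions $f_j(x)=x^{r+1}\chi(jx)$ converge to $x^{r+1}$ in $C^r$, so $y_{f_j}\to z^{r+2}$ in $L^1$. This density is supported in $U^{r+2}$. Since $r$ does not depend on $U$, the support can be made arbitrarily small. ∎

*Proof of Theorem 1 in setting (A).* Suppose $\mu$ does not leak on $B_G$. Take $y\in\mathcal Y$, with $w*y=y$. Apply (1) to the measure $y*\nu$, with $k=w$ and $\varepsilon=1/2$. As $y$ is central,

$$\|y*\nu\|\le2C\|y*\mu*\nu\|\le C_y\|\mu*\nu\|.$$

Lemma 3 gives

$$\|y*u\|_q\le C_y\|\mu*u\|_q\qquad(u\in L^2(G),\ q=1,2).\tag{5}$$

If $\mu*u=0$, then $y*u=0$ for all $y\in\mathcal Y$, and $u=0$ by Lemma 6. Thus $L_\mu$ is injective, and it has dense range by Lemma 4.

Fix $y\in\mathcal Y$ and choose $u_n\in L^2(G)$ with $\mu*u_n\to y$ in $L^2$. By (5) with $q=2$, the sequence $y*u_n$ is Cauchy. Its limit $v$ satisfies $\mu*v=y^2$. By (5) with $q=1$, the function $\rho=y*v$ is integrable, and $\mu*\rho=y^3$.

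Centrality gives $\mu*(\rho*\mu-y^3)=0$. Since $L_\mu$ is injective, it follows that

$$\rho*\mu=y^3.$$

Now let $F$ be bounded and continuous with $\mu*F=0$. Then $y^3*F=0$ for every $y\in\mathcal Y$, and hence for every $y$ in the $L^1$ closure of $\mathcal Y$. Along the densities of Lemma 6, $y^3*F\to F$ pointwise. Therefore $F=0$. ∎

## 4 Applications

We first recover the Fourier test where it is valid, then show how it can fail, and finally consider a varying augmentation probability.

### 4.1 Abelian and compact groups

On an abelian group, a zero of $\hat\mu$ gives a character whose real part is a null function. If $\hat\mu$ has no zeros, Wiener's Tauberian theorem makes $L^1(G)*\mu$ dense in $L^1(G)$, so there is no null function. Theorem 1 thus contains the result of [13] and its converse. On a compact group, the Peter–Weyl theorem reduces condition 3 to the invertibility of $\pi(\mu)=\int\pi(g)\,d\mu(g)$ for every irreducible $\pi$. Both cases are classical in substance.

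A particular action can be safer than the worst case. For translations of $\mathbb R^d$ acting on itself, a zero set with empty interior is harmless (see, e.g., [15]). Uniform shifts over an interval, discussed in [13], are safe for that action. They leak on periodic images whose period is the length of the interval.

### 4.2 Random shears

Consider binary images on the pixel grid $\mathbb Z^2$, and the shears

$$a(x,y)=(x+3y,\,y),\qquad b(x,y)=(x,\,y+3x).$$

Let $\eta$ be uniform on $\{a^{\pm1},b^{\pm1}\}$. With probability $p\in(0,1]$ we apply two independent random shears:

$$\mu_p=(1-p)\delta_e+p\,\eta^2.$$

In every unitary representation, $\pi(\eta)$ is self-adjoint, so $\pi(\mu_p)\ge(1-p)I$. For $p<1$, all Fourier transforms therefore have uniformly bounded inverses. Nevertheless, **this augmentation leaks on binary images if and only if $p\ge4/5$.**

*Reduction to Theorem 1.* A nonzero power of $a$ sends nonzero vectors with $|x|\le|y|$ to vectors with $|x|>|y|$. The same holds for $b$ with the coordinates exchanged. Hence every nontrivial reduced word moves the pixel $(1,1)$. The group $G=\langle a,b\rangle$ is free, and the orbit of this pixel is a copy of $G$. Setting all other pixels to $-1$ embeds $B_G$ equivariantly in our image space. It remains to decide when $\mu_p$ has a null function.

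We use the standard radial calculus on a free group [8]. For a function of the word length $n=|g|$,

$$(\eta*f)(0)=f(1),\qquad(\eta*f)(n)=\tfrac14f(n-1)+\tfrac34f(n+1)\quad(n\ge1).$$

Put

$$s=\sqrt{\frac{1-p}{p}},\qquad\theta=\frac{\sqrt{4s^2+3}-2s}{3}\in\Big(0,\tfrac1{\sqrt3}\Big].$$

Then $\mu_p=p(\eta+is\delta_e)*(\eta-is\delta_e)$. The recurrence $\eta*f=isf$ has the distinct characteristic roots $-i\theta$ and $i/(3\theta)$.

*The case $p\ge4/5$.* Here $\theta\ge1/3$, so both roots have modulus at most one. The solution with $f(0)=1$ and $f(1)=is$ is bounded, and its real part is a null function.

*The case $p<4/5$.* Here $\theta<1/3$. There are $4\cdot3^{n-1}$ words of length $n\ge1$, so

$$R(g)=\frac{i\,(-i\theta)^{|g|}}{s+\theta}$$

is summable. The recurrence gives $(\eta-is\delta_e)*R=\delta_e$. Applying $g\mapsto g^{-1}$ shows that $R$ is also a left inverse. Partial fractions give $\mu_p^{-1}=\operatorname{Im}R/(ps)$, so there is no leak. Summing over even word lengths yields

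$$\kappa(\mu_p)=\frac{1+3\theta^2}{p\,s\,(s+\theta)\,(1-9\theta^2)}.$$

The agreement of $4/5$ with the empirical safety limit in [13] is a coincidence.

### 4.3 Raising the probability from zero

Adaptive augmentation [13] starts at $p=0$ and changes $p$ gradually. For a whole interval of probabilities, the criterion needs no assumption on the group.

Let $k$ be a probability density on any $G$, let $\mu_p=(1-p)\delta_e+pk$, and fix $p_0<1$. **All $\mu_p$ with $0\le p\le p_0$ are non-leaking if and only if none has a null function, and this holds if and only if all are invertible.**

Only the implication from non-leaking to invertible needs proof. Inequality (4) holds on every group, so each $\kappa(\mu_p)$ is finite. By Lemma 5, each $L_{\mu_p}$ is bounded below. Surjectivity is constant along a norm-continuous path of operators that are bounded below, and $L_{\mu_0}=I$. Every $L_{\mu_p}$ is therefore onto, and Lemma 5 gives the inverses.

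## 5 Conclusions

We have replaced a sufficient condition for abelian augmentations by an exact criterion. It covers all laws on SIN groups, and all laws of skip type on unimodular groups. For laws of skip type in these settings, identifiability automatically gives stability: an error of $\varepsilon$ in total variation after augmentation implies an error of at most $\|\mu^{-1}\|\varepsilon$ before it. No smaller constant works for all actions.

The criterion does not hold for every law on every group. Appendix A shows that it fails if setting (B) loses the skip-type assumption, or loses both unimodularity and symmetry. We do not know whether any non-SIN group satisfies it for all laws. We also do not treat non-invertible operations such as cutout.

## A Limits of the criterion

We construct two non-leaking laws that have null functions. Both use the classical cotype 2 inequality for finite complex measures $\xi_i$ and independent uniform signs:

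$$\mathbb E\Big\|\sum_i\pm\xi_i\Big\|\ge c_0\Big(\sum_i\|\xi_i\|^2\Big)^{1/2}.\tag{6}$$

Here $c_0>0$ is absolute. The inequality follows from those of Khintchine and Minkowski, applied to densities with respect to a common measure.

### A.1 Without skipping

**On a unimodular Lie group, a law with a density can be non-leaking and still have a null function.**

*Construction.* Let $G=\mathbb T^2\rtimes\langle S\rangle$ be the group of operators on bounded complex sequences generated by

$$((z,w)v)_n=zw^nv_n,\qquad(Sv)_n=v_{n-1}.$$

It has a compact open normal subgroup, so it is unimodular. Let $Q_{j,n}$ be the measure on $\mathbb T^2$ with density $\bar z^j\bar w^n$. These measures are orthogonal idempotents, and $Q_{j,n}*\delta_S=\delta_S*Q_{j,n-j}$.

Fix $v\in\{-1,1\}^{\mathbb Z}$ containing every finite sign pattern. Set $a_{0,0}=1/2$ and $a_{1,n}=a_{-1,-n}=-v_nv_{n-1}$, and let all other $a_{j,n}$ be zero. Choose positive weights $\varepsilon_{j,n}=\varepsilon_{-j,-n}$ with $\varepsilon_{0,0}=2/3$ and with the others summing to at most $1/3$. Define

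$$\mu=\sum_{j,n}\varepsilon_{j,n}\,Q_{j,n}*(\delta_e+a_{j,n}\delta_S).$$

This measure is real. The $(0,0)$ term has mass one and dominates the others, which have mass zero. Thus $\mu$ is a law with a density.

*A null function.* The $n$th coordinate of $\int gv\,d\mu(g)$ is $\varepsilon_{1,n}(v_n+a_{1,n}v_{n-1})=0$. Hence $F(g)=\operatorname{Re}(g^{-1}v)_0$ is a null function.

*No leaks.* Suppose $\nu$ is real and $\mu*\nu=0$. Writing $\nu_{j,n}=Q_{j,n}*\nu$, we obtain

$$\nu_{j,n}=-a_{j,n}\,S\nu_{j,n-j}.$$

This forces $\nu_{j,n}=0$ for $|j|\ne1$. It also gives $\nu_{1,n}=v_nS^n\xi$, where $\xi=v_0\nu_{1,0}$.

The measure $\sum_{|n|<N}(1-|n|/N)Q_{1,l+n}$ is a modulated Fejér kernel of norm one. Applying it to $\nu$ and translating by $S^{-l}$ gives

$$\Big\|\sum_{|n|<N}(1-|n|/N)\,v_{l+n}S^n\xi\Big\|\le\|\nu\|\qquad(l\in\mathbb Z).$$

Every choice of signs occurs for some $l$. By (6), $\sqrt N\|\xi\|$ stays bounded, so $\xi=0$. The components with $j=-1$ vanish by conjugation.

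Pass to a compact model as in Lemma 1. For continuous $\phi$, all Fourier coefficients of $g\mapsto\int\phi(gx)\,d\nu(x)$ on $\mathbb T^2$ now vanish. Hence $\nu=0$. ∎

### A.2 Without unimodularity

**On a non-unimodular group, a law of skip type can be non-leaking and still have a null function.**

We find a finite system of equations that has a nonzero bounded solution but no nonzero measure solution. We then encode the system in a single equation. This uses the one-sided shifts present in the algebras of affine groups [4, 7].

*A system of equations.* For each residue class $A\subset\mathbb Z$ of modulus at least $2$, let $s_A$ change the sign of a sequence on $A$. Choose also a permutation $\tau_A$ of $\mathbb Z$ carrying $2\mathbb Z$ onto $A$. These generate a countable group $\Gamma$ of signed permutations. Let $\mathbf 1$ be the constant sequence, and put

$$I=\{r\in\mathbb Q[\Gamma]:r\mathbf 1=0\}.$$

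Every $r\in I$ annihilates the nonzero bounded function $F_\Gamma(\gamma)=(\gamma^{-1}\mathbf 1)_0$.

Suppose every $r\in I$ annihilates a measure $\nu$. Then $\Lambda(r\mathbf 1)=r*\nu$ is a well-defined equivariant $\mathbb Q$-linear map on $\mathbb Q[\Gamma]\mathbf 1$. This space contains $1_A=(\mathbf 1-s_A\mathbf 1)/2$. Because of the permutations $\tau_A$, all $\Lambda(1_A)$ have the same norm.

Every signed sum $\sum_A\pm1_A$ over the classes modulo $N$ lies in the orbit of $\mathbf 1$. Hence $\|\sum_A\pm\Lambda(1_A)\|=\|\nu\|$. Letting $N\to\infty$ in (6) shows that all $\Lambda(1_A)$ vanish, and so $\nu=\Lambda(\mathbf 1)=0$.

Finitely many elements $r_0,\dots,r_{m-1}\in I$ already have no common nonzero measure solution. Otherwise, take norm-one solutions for longer and longer initial segments of an enumeration of $I$. The limit construction of Lemma 2, with $k=\delta_e$, would give a nonzero measure on $B_\Gamma$ annihilated by all of $I$.

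*A single equation.* Let $H=\mathbb Q_2\rtimes\langle t\rangle$, where conjugation by $t$ divides a $2$-adic number by $2$. Let $P_n$ be the Haar probability measure on the compact open subgroup $2^{-n}\mathbb Z_2$, and put $E_n=P_n-P_{n+1}$. Omitting convolution signs, we have $P_nP_l=P_{\max(n,l)}$ and $tP_n=P_{n+1}t$. On $H\times\Gamma$, define

$$\alpha=(\delta_e-P_0)+\sum_{i=0}^{m-1}t^iE_0r_i+t^{m-1}P_1\ \in\ \delta_e+L^1(H\times\Gamma).$$

The summands map into the ranges of the orthogonal idempotents $\delta_e-P_0,\ E_0,\dots,E_{m-1},\ P_m$, respectively. If $\alpha*\nu=0$, each summand therefore annihilates $\nu$. The first and last give $\nu=E_0*\nu$. The others then give $r_i*\nu=0$ for all $i$, so $\nu=0$.

On the other hand, let $F_H\ne0$ be the locally constant density of $E_0$ on $H$. Every summand annihilates the bounded continuous function $F(h,\gamma)=F_H(h)F_\Gamma(\gamma)$.

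*A probability law.* The convolution exponential $\beta=\exp(|\alpha-\delta_e|)$ is invertible, lies in $\delta_e+L^1$, and satisfies $\beta\ge|\alpha|$. Take the direct product of $H\times\Gamma$ with a two-element group $\{e,\sigma\}$. Let $\mu$ be the normalization of the positive measure

$$\tfrac12(\beta+\alpha)+\tfrac12(\beta-\alpha)*\delta_\sigma.$$

This law has skip type. Up to normalization, it acts as $\beta$ on $\sigma$-even measures and as $\alpha$ on $\sigma$-odd measures, so it is non-leaking. The $\sigma$-odd extension of $F$ is a null function. ∎
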